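# How Many Curves Does Root-$n$ Inference Need in Partially Linear Functional Additive Models?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the coefficient of a scalar covariate in a partially linear functional additive model with infinitely many components and unknown eigenfunctions. There are $n$ complete observations and $N=\lfloor n^\nu\rfloor$ curves in all, where $1\le\nu\le2$. The curves are fully observed, centered and Gaussian, with polynomially decaying and separated eigenvalues. The errors are sub-Gaussian, and the regression error is independent of the predictors and has a bounded density. The conditional mean of the covariate and the functional effect are both additive in the principal component scores, with $k$th components of Sobolev norm $O(k^{-a})$ and $O(k^{-b})$, where $a,b>1/2$. We determine the minimax rate for every such $(a,b,\nu)$, up to a factor $n^{o(1)}$. Root-$n$ estimation is impossible when $\nu$ is below $\min(1,2-a,2-b)/(a+b-1)$. Above this threshold, one estimator, which uses neither $a$ nor $b$, is asymptotically normal with the variance available when the scores are known. We also show that, under a bounded COSSO penalty, the critical number of additive components for root-$n$ inference is $N^{1/2+o(1)}$.

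**Key Words:** Additive model; Functional data; Minimax rate; Principal component analysis; Semiparametric inference; Unlabeled data.

**Short title:** Root-$n$ Inference with Estimated Scores.

## 1 Introduction

Functional additive models describe a scalar response through nonlinear functions of the principal component scores of a curve (Müller and Yao, 2008; Zhu et al., 2014). Unlike a linear model, an additive model changes when the basis is rotated. The unknown eigenfunctions are therefore part of the model, and the effect of estimating them has been a central concern (Han et al., 2018; Jeon and Van Bever, 2022). Jiao and McKeague (2026) treat infinitely many components in a fixed basis.

Wong et al. (2019) introduced the partially linear functional additive model (PLFAM), which combines scalar covariates with scores from multivariate functional principal component analysis (mFPCA). In their application, the linear coefficients measure the effects of irrigation and precipitation on crop yield, adjusted for temperature curves. Their convergence rate allows the number $s$ of components to diverge slowly, but their limit distribution for the coefficients requires $s$ to be fixed. For fixed $s$, estimating the scores can inflate the variance, as in Li et al. (2010), but it leaves the root-$n$ rate intact.

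We ask whether root-$n$ inference survives when the functional effect is infinite dimensional. When it does not, we ask how many further curves would restore it. The second question is natural because curves, such as weather records, are often more plentiful than responses.

Suppose there are $n$ complete observations and $N=\lfloor n^\nu\rfloor$ Gaussian curves in all, with $1\le\nu\le2$. Suppose also that the effects of the curve on the covariate and on the response are additive, with components decaying as $k^{-a}$ and $k^{-b}$, $a,b>1/2$. Under the eigenvalue and error conditions of Section 2, the minimax rate for the coefficient is $n^{-\min(\kappa,1/2)+o(1)}$, where

$$\kappa=(a+b-1)\max\Big\{\frac{\nu}{2},\ \frac{1+\nu}{2+2\min(a,b)}\Big\}. \tag{1}$$

The critical number of curves is thus $n^{\nu^*}$, where

$$\nu^*=\frac{\min(1,\,2-a,\,2-b)}{a+b-1}. \tag{2}$$

For example, let $a=b=0.9$. Root-$n$ inference is possible if the covariance operator is known. With only the $n$ complete observations, the best rate is $n^{-8/19+o(1)}$, and about $n^{5/4}$ curves are needed to recover the parametric rate.

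The closest semiparametric results concern observed regressors. For an ordered basis, the root-$n$ condition of Donald and Newey (1994) corresponds to $a+b>3/2$. For a known but unordered dictionary, the condition of Bradic et al. (2019) corresponds to $\max(a,b)>1$. For a basis estimated from the same sample, (2) gives the strictly stronger condition $\min(a,b)+2\max(a,b)>3$. Gu et al. (2026) and Hu and Simchi-Levi (2026) give rates in terms of the approximation and estimation errors of black-box learners. Our remainder bound has a similar form, but their lower bounds do not apply to the present model, in which the curves themselves carry information about the basis.

Several ingredients come from earlier work. The estimating equation follows Robinson (1988), and the penalized residuals resemble those of Zhang and Zhang (2014). The perturbation analysis uses relative errors, in the spirit of Jirak and Wahl (2023). The lower bound matches covariances as in Cai and Guo (2017), and it uses link functions of the kind constructed by Damian et al. (2024). The main new steps are a confidence set for a score that stays useful beyond order $\sqrt N$, and a proof that such a score can be almost perfectly hidden.

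Section 2 sets out the model and Section 3 defines the estimator. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the supplementary material.

## 2 Model and Assumptions

Throughout, $\alpha>1$ and $B\ge2$ are fixed.

### 2.1 Multivariate functional principal component analysis

Let $X$ be a centered Gaussian element of $\mathbb X=\bigoplus_{j=1}^dL^2(\mathcal T_j)$, where the $\mathcal T_j$ are intervals. Its covariance operator is $\mathcal C=\sum_k\lambda_k\psi_k\otimes\psi_k$, with $(\psi_k)$ an orthonormal basis. The standardized scores $\eta_k=\lambda_k^{-1/2}\langle X,\psi_k\rangle$ are independent $N(0,1)$ variables. Put $\zeta_k=\Phi(\eta_k)$, where $\Phi$ is the standard normal distribution function. We use the eigenvalue condition of Cai and Hall (2006), also adopted by Wong et al. (2019).

**Assumption 1** *For all $k$, $B^{-1}k^{-\alpha}\le\lambda_k\le Bk^{-\alpha}$ and $\lambda_k-\lambda_{k+1}\ge B^{-1}k^{-\alpha-1}$.*

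### 2.2 Partially linear functional additive model

The response $Y$ and the scalar covariate $Z$ satisfy

$$Y=\theta Z+f_0+\sum_{k\ge1}f_k(\zeta_k)+\varepsilon,\qquad Z=g_0+\sum_{k\ge1}g_k(\zeta_k)+V. \tag{3}$$

Here $\theta$, $f_0$ and $g_0$ are real numbers. The components integrate to zero on $[0,1]$ and are measured in the Sobolev norm $\|f\|^2=(\int f)^2+(\int f')^2+\int(f'')^2$.

**Assumption 2** *For all real $u$, $\mathbb E(e^{uV}\mid X)\le e^{Bu^2/2}$ and $\mathbb Ee^{u\varepsilon}\le e^{Bu^2/2}$. The variance $\sigma_V^2=\mathbb EV^2$ is at least $1/B$. The error $\varepsilon$ is independent of $(X,Z)$ and has a density bounded by $B$.*

In particular, $\mathbb E(V\mid X)=0$ and $\mathbb E\varepsilon=0$. Both $\sigma_V^2$ and $\sigma_\varepsilon^2=\mathbb E\varepsilon^2$ are unknown. We consider two classes of laws satisfying (3) and Assumptions 1 and 2.

- $\mathbb M(a,b)$, for $a,b>1/2$, requires $\|g_k\|\le Bk^{-a}$ and $\|f_k\|\le Bk^{-b}$ for all $k\ge1$.
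- $\mathbb M_s$ requires $f_k=g_k=0$ for $k>s$, $\sum_{k=1}^s\|f_k\|\le B$ and $\sum_{k=1}^s\|g_k\|\le B$. These sums are the COSSO penalty of Lin and Zhang (2006).

We observe independent copies $(X_i,Z_i,Y_i)$, $i\le n$, and further independent curves $X_{n+1},\dots,X_N$. Here $N=\lfloor n^\nu\rfloor$ for a fixed $\nu\in[1,2]$. The usual sampling scheme is $\nu=1$.

## 3 Estimation

Write $L=\log n$, $\omega=\exp(\sqrt L)$ and $k_0=\lfloor\sqrt N/\omega^2\rfloor$. The factor $\omega$ grows faster than every power of $L$ and more slowly than every positive power of $n$. On $\mathbb R^n$ we use $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$ and its norm $\|\cdot\|_n$. Bold letters denote vectors over the $n$ complete observations. We take $n$ large throughout.

### 3.1 Confidence sets in mFPCA

Let $\widehat{\mathcal C}$ be the average of $X_i\otimes X_i$ over all curves if $N<2n$, and over $i>n$ otherwise. Its eigenpairs are $(\widehat\psi_k,\widehat\lambda_k)$, and $\widehat\zeta_{ik}=\Phi(\widehat\lambda_k^{-1/2}\langle X_i,\widehat\psi_k\rangle)$.

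For $k\le N^{2/3}$, put $y_k=L^2(k/N+N^{-1/2})$ and define the approximate eigenpairs

$$\Psi_k=\Big\{(\psi,\lambda):\ \|\psi\|=1,\ \ |\lambda-\widehat\lambda_k|\le y_k\widehat\lambda_k,\ \ \big\langle\psi,|\widehat{\mathcal C}-\widehat\lambda_k|\psi\big\rangle\le L^2y_k\widehat\lambda_k\Big\},$$

where $|\cdot|$ applied to an operator is its absolute value. Let $\mathcal A_k\subset\mathbb R^n$ consist of the vectors

$$\big(\varphi\{\Phi(\lambda^{-1/2}\langle X_i,\psi\rangle)\}\big)_{i\le n},\qquad(\psi,\lambda)\in\Psi_k,$$

where $\varphi:[0,1]\to[-1,1]$ is 1-Lipschitz.

### 3.2 Estimation of the linear coefficient

Let $\mathcal L\subset\mathbb R^n$ be spanned by the constants and, for each $k\le k_0$, the linear splines in $\widehat\zeta_{ik}$ on $m_k=\lceil\sqrt N/(\omega k)\rceil$ equal subintervals of $[0,1]$. Set

$$\tau_k=\frac1{L\sqrt n}\quad(k\le k_0),\qquad\tau_k=\frac{L^5}{\sqrt n}\Big(1+\frac k{\sqrt N}\Big)\quad(k>k_0).$$

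Let $P$ be the Euclidean projection onto the closed, convex and symmetric set

$$\mathcal D=\{v\perp\mathcal L:\ |\langle v,A\rangle_n|\le\tau_k\text{ for all }A\in\mathcal A_k,\ k\le N^{2/3}\}.$$

Equivalently, $P(W)$ is the residual from minimizing $\frac12\|W-x\|_n^2+J(x)$ over $x$, where $J(x)=\sup_{v\in\mathcal D}\langle x,v\rangle_n$. The penalty $J$ vanishes on $\mathcal L$ and is at most $\tau_k$ on $\mathcal A_k$. It resembles the COSSO penalty, but it lets the fit choose among all plausible versions of each score.

Put $\widehat{\boldsymbol V}=P(\boldsymbol Z)$ and $\widetilde\theta=\langle\boldsymbol Y,\widehat{\boldsymbol V}\rangle_n/\langle\boldsymbol Z,\widehat{\boldsymbol V}\rangle_n$, with $\widetilde\theta=0$ if the denominator vanishes. The estimator $\widehat\theta$ is the smallest minimizer of

$$\big|\langle P(\boldsymbol Y-\vartheta\boldsymbol Z),\widehat{\boldsymbol V}\rangle_n\big|\qquad\text{over }|\vartheta-\widetilde\theta|\le L^{-3}. \tag{4}$$

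It does not depend on $a$, $b$, $s$, $\alpha$ or $B$. We also set $\widehat\sigma_V=\|\widehat{\boldsymbol V}\|_n$ and $\widehat\sigma_\varepsilon=\|P(\boldsymbol Y-\widehat\theta\boldsymbol Z)\|_n$.

## 4 Theoretical Results

Constants $c$ and $C$, and those implicit in $\lesssim$, depend only on the fixed parameters. Stochastic orders are uniform over the class considered.

### 4.1 Basic results for mFPCA

Put $\mu_{kk}=k$ and $\mu_{kj}=\lambda_j/|\lambda_j-\lambda_k|$ for $j\ne k$. The first result bounds the uncertainty that the curves leave about a score.

**Proposition 1 (Confidence sets for scores)** *Under Assumption 1, $\sum_j\mu_{kj}\lesssim kL$ for $k\le N^{2/3}$. There is an event $\mathcal E_0$ of probability at least $1-n^{-2}$, determined by $\widehat{\mathcal C}$, on which the following hold for all such $k$.*

*(i) $(\psi_k,\lambda_k)\in\Psi_k$.*

*(ii) If $(\psi,\lambda)\in\Psi_k$ and $\langle\psi,\psi_k\rangle\ge0$, then $\lambda^{-1/2}\langle X,\psi\rangle=\eta_k+\sum_ju_j\eta_j$ with $\sum_ju_j^2/\mu_{kj}\lesssim L^3y_k$.*

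*(iii) $\mathcal C\le2\widehat{\mathcal C}+2\lambda_kI$.*

*The event is unchanged if, for any $j$, the $j$th score of every curve changes sign.*

In the other direction, a block of nearby eigenvalues can conceal a score.

**Proposition 2 (A hidden score)** *For each $\epsilon>0$ there are $c_0>0$ and a smooth, compactly supported $h\ne0$, with $|h|\le1$ and $h(\eta_1)$ symmetrically distributed, such that the following holds for large $n$.*

*Let $H$ be an $N\times p$ standard Gaussian matrix, where $N^\epsilon\le p\le\sqrt N$. Let $\Lambda$ be diagonal with $\|\Lambda-I\|_{\rm op}\le c_0\sqrt{p/N}$. Put $W_i=\varsigma h(H_{i1})+e_i$ for $i\le n$, with independent $N(0,1)$ errors $e_i$. If $0\le\varsigma\le c_0$ and $n\varsigma^2\le c_0p$, then the law of $(H\Lambda H^\top,\boldsymbol W)$ is within $CN^{-2}$ of the product of its marginals in total variation.*

The bound is small enough to be applied successively to a polynomial number of components.

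### 4.2 Asymptotic theory for PLFAM

**Theorem 1** *Let $a,b>1/2$ and $1\le\nu\le2$, and define $\kappa$ by (1). Uniformly over $\mathbb M(a,b)$,*

$$\widehat\theta-\theta=\mathcal O_p(n^{-1/2}+\omega^2n^{-\kappa}).$$

*Conversely, for every $\epsilon>0$,*

$$\liminf_{n\to\infty}\ \inf_{\check\theta}\ \sup_{\mathbb M(a,b)}\mathbb P\big(|\check\theta-\theta|\ge n^{-\min(\kappa,1/2)-\epsilon}\big)\ge\tfrac12,$$

*where the infimum is over all estimators. If $\nu\min(a,b)<1$, the lower bound also holds with threshold $cn^{-\kappa}$.*

**Theorem 2** *Let $a,b>1/2$ and $1\le\nu\le2$, and define $\nu^*$ by (2). If $\nu>\nu^*$, then uniformly over $\mathbb M(a,b)$,*

$$\sqrt n(\widehat\theta-\theta)=\frac1{\sigma_V^2\sqrt n}\sum_{i=1}^nV_i\varepsilon_i+o_p(1),\qquad\frac{\widehat\sigma_V}{\widehat\sigma_\varepsilon}\sqrt n(\widehat\theta-\theta)\to N(0,1) \tag{5}$$

*in distribution. If $\nu<\nu^*$, no estimator is root-$n$ consistent uniformly over $\mathbb M(a,b)$.*

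**Remarks:**

1. Without extra curves, (5) holds if $\min(a,b)+2\max(a,b)>3$, and uniform root-$n$ consistency is impossible under the reverse inequality. For $a=b$ the critical exponent is 1, which is also where the bounds $k^{-a}$ on the component norms become summable.

2. If $\mathcal C$ is known, one can simulate $n^2$ curves. Theorem 2 then gives root-$n$ inference whenever $a+b>3/2$. Between this line and the one in Remark 1, the loss of the parametric rate is caused entirely by the unknown eigenfunctions, because the lower bounds use the known eigenvalues $\lambda_k=k^{-\alpha}$.

3. The variance $\sigma_\varepsilon^2/\sigma_V^2$ in (5) is the usual efficiency bound for Gaussian errors and observed scores. When $\mathbb E(Z\mid X)$ is additive, the extra variance term of Wong et al. (2019) vanishes, by their formula (S.10). Fixed-$s$ asymptotics therefore show no cost of estimating the scores in model (3), although Theorem 1 shows that the cost can be a power of $n$.

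4. The two branches of (1) have an informal explanation. The curves resolve about $\sqrt N$ eigenfunctions. Beyond that order, they confine the $k$th eigenfunction to about $k^2/N$ dimensions. The scalar variables can locate a component within those dimensions while $nk^{-2\min(a,b)}\gtrsim k^2/N$. The error is $\sum_{k>K}k^{-a-b}$, where $K$ is the last order reached by either mechanism.

The last result determines how fast $s$ may grow under a bounded COSSO penalty.

**Theorem 3** *Let $1\le\nu\le2$ and $s=\lfloor N^\gamma\rfloor$ with $\gamma>0$. If $\gamma<1/2$, then (5) holds uniformly over $\mathbb M_s$. If $\gamma>1/2$, no estimator is root-$n$ consistent uniformly over $\mathbb M_s$. For $1/2<\gamma<2/3$, we have $\widehat\theta-\theta=\mathcal O_p(L^5s/\sqrt{nN})$ over $\mathbb M_s$, and*

$$\liminf_{n\to\infty}\ \inf_{\check\theta}\ \sup_{\mathbb M_s}\mathbb P\big(|\check\theta-\theta|\ge cs/\sqrt{nN}\big)\ge\tfrac12.$$

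**Remark:** For $N=n$ the critical order is $\sqrt n$, whatever the value of $\alpha$. Wong et al. (2019), under weaker distributional conditions, allow $s$ of order $n^{1/(2+2\alpha)}$ for their convergence rate and fixed $s$ for inference.

## 5 Concluding Remarks

### 5.1 Contributions

For Gaussian curves under Assumptions 1 and 2, the results give the minimax exponent for the linear coefficient from $N=n$ to $N=n^2$. At the upper end, the root-$n$ condition is the classical one for an observed, ordered basis. Whenever $\nu>\nu^*$, an ordinary normal confidence interval based on $\widehat\theta$ is asymptotically valid.

### 5.2 Limitations

The boundary cases $\nu=\nu^*$ and $\gamma=1/2$ are not decided, and the subpolynomial factors have not been optimized. The upper bounds use additivity of $\mathbb E(Z\mid X)$, which Wong et al. (2019) do not require. The lower bounds use the fact that the error variances are unknown. The projection $P$ solves a convex problem with infinitely many constraints, and we do not claim a polynomial-time algorithm. The tuning is asymptotic and has not been studied numerically.

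# Supplementary Material

Section A proves Propositions 1 and 2, and Section B proves the theorems. We use the Gaussian Poincaré inequality, the inequalities of Sudakov and Dudley (Vershynin, 2018, Chapters 7 and 8), and the following two facts.

**(F1)** (Koltchinskii and Lounici, 2017, Corollary 2.) Let $\widehat\Sigma$ be the sample covariance of $m$ independent centered Gaussian elements with covariance $\Sigma$. For $x\ge1$, with probability at least $1-e^{-x}$,
$$\|\widehat\Sigma-\Sigma\|_{\rm op}\lesssim(\|\Sigma\|_{\rm op}u)^{1/2}+u,\qquad u=(\operatorname{tr}\Sigma+x\|\Sigma\|_{\rm op})/m.$$

**(F2)** (Bakry–Émery; Anderson et al., 2010, Section 4.4 and Appendix F.) With the Frobenius metric, $SO(p)$ has Ricci curvature $(p-2)/4$. Suppose a law has density proportional to $e^{-U}$ and $\mathrm{Ric}+\mathrm{Hess}\,U\ge\varkappa>0$. Then a 1-Lipschitz function differs from its mean by more than $x$ with probability at most $2e^{-\varkappa x^2/2}$.

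## A Theory for mFPCA

### A.1 Proof of Proposition 1

Summing the gaps in Assumption 1 gives

$$|\lambda_j-\lambda_k|\gtrsim\max(\lambda_j,\lambda_k)\,\frac{|j-k|}{\max(j,k)}.$$

For $j\ne k$ it follows that $|\lambda_j-\lambda_k|\gtrsim\lambda_k/k$. Also $\mu_{kj}\lesssim k/|j-k|$ if $j\le2k$, and $\mu_{kj}\lesssim(k/j)^\alpha$ if $j>2k$. Hence $\sum_j\mu_{kj}\lesssim kL$.

Fix $k$. Put $\Delta=\widehat{\mathcal C}-\mathcal C$, $x_k=y_k\lambda_k$, and

$$M(x)=\{(\mathcal C-\lambda_k)^2+x^2\}^{1/2},\qquad\widehat M(x)=\{(\widehat{\mathcal C}-\lambda_k)^2+x^2\}^{1/2}.$$

Write $M=M(x_k)$ and $\widehat M=\widehat M(x_k)$. The covariance of $M^{-1/2}X$ has norm at most $2/y_k$ and trace at most $1/y_k+CkL$. Moreover, $kL/(Ny_k)+L/(Ny_k^2)\lesssim1/L$, and $\widehat{\mathcal C}$ uses at least $N/2$ curves. Thus (F1), with $x=10L$, gives

$$\|M^{-1/2}\Delta M^{-1/2}\|_{\rm op}\le1/2 \tag{S.1}$$

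for all $k\le N^{2/3}$, with probability at least $1-n^{-2}$. Let $\mathcal E_0$ be this event. Sign changes of the scores commute with $M$, which gives the stated invariance.

By (S.1), $-M/2\le\Delta\le M/2$. Since $M\le\mathcal C+2\lambda_k$, this proves (iii). The min–max principle, applied on the spans of $\{\psi_j:j\le k\}$ and $\{\psi_j:j\ge k\}$, gives

$$|\widehat\lambda_k-\lambda_k|\le x_k/2. \tag{S.2}$$

For $x\ge x_k$, (S.1) also holds with $M(x)$ in place of $M$. The operator $M(x)^{-1/2}(\mathcal C-\lambda_k-ix)M(x)^{-1/2}$ is unitary, so a Neumann series gives

$$\|M(x)^{1/2}(\widehat{\mathcal C}-\lambda_k-ix)^{-1}M(x)^{1/2}\|_{\rm op}\le2.$$

Taking imaginary parts yields $\widehat M(x)^{-2}\le2x^{-1}M(x)^{-1}$. We integrate this over $x\ge x_k$. For real $z$ and $\bar z=(z^2+x_k^2)^{1/2}$,

$$\int_{x_k}^\infty\frac{dx}{z^2+x^2}\ge\frac1{\sqrt2\,\bar z},\qquad\int_{x_k}^\infty\frac{dx}{x(z^2+x^2)^{1/2}}\le\frac{1+\log(\bar z/x_k)}{\bar z}.$$

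Since $\|\mathcal C\|_{\rm op}\le B$ and $x_k\ge n^{-C}$, we obtain

$$\widehat M^{-1}\le CL\,M^{-1},\qquad\text{and hence}\qquad M\le CL\,\widehat M. \tag{S.3}$$

Now $\widehat M\le x_k+(\widehat{\mathcal C}-\lambda_k)\widehat M^{-1}(\widehat{\mathcal C}-\lambda_k)$, while $(\widehat{\mathcal C}-\lambda_k)\psi_k=\Delta\psi_k$ and $M\psi_k=x_k\psi_k$. By (S.1) and (S.3),

$$\langle\psi_k,\widehat M\psi_k\rangle\le x_k+CL\|M^{-1/2}\Delta\psi_k\|^2\lesssim Lx_k.$$

Together with (S.2), this proves (i).

If $(\psi,\lambda)\in\Psi_k$, then (S.2) and (S.3) give $\sum_j|\lambda_j-\lambda_k|\langle\psi,\psi_j\rangle^2\lesssim L^3x_k$. For $j\ne k$ we have $u_j=(\lambda_j/\lambda)^{1/2}\langle\psi,\psi_j\rangle$, so $\sum_{j\ne k}u_j^2/\mu_{kj}\lesssim L^3y_k$. The same bound gives $1-\langle\psi,\psi_k\rangle^2\lesssim L^3ky_k$. Since $|\lambda/\lambda_k-1|\lesssim y_k$ and $\langle\psi,\psi_k\rangle\ge0$, it follows that $u_k^2\lesssim L^3ky_k$. This proves (ii). ∎

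### A.2 Proof of Proposition 2

Let $\phi$ be the standard normal density. Let $m\ge4$ be an integer, chosen at the end in terms of $\epsilon$.

*Step 1: the link.* We construct $h$ such that, for $\eta\sim N(0,1)$,

$$\mathbb E\{q(\eta)\mid h(\eta)\}=\mathbb Eq(\eta)\quad\text{for all polynomials $q$ of degree less than }2m. \tag{S.4}$$

The existence of such links is due to Damian et al. (2024). We give a construction that has the additional properties needed here.

For distinct nodes $x=(x_1,\dots,x_{2m})$, let $\pi_j(x)$ be the interpolatory quadrature weights for $\phi$. They are smooth and positive near the Gauss–Hermite nodes. Starting from those nodes, solve $x_j'(t)=\pi_j\{x(t)\}/\phi\{x_j(t)\}$ on an interval $[0,t_0]$. Take $t_0$ so small that the $x_j$ are increasing and have disjoint ranges.

Let $\beta\ne0$ be smooth, compactly supported in $(0,t_0)$, odd about $t_0/2$, and bounded by 1. Set $h\{x_j(t)\}=\beta(t)$, and $h=0$ elsewhere. For bounded $F$ with $F(0)=0$, a change of variables gives

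$$\mathbb E[F\{h(\eta)\}q(\eta)]=\mathbb Eq(\eta)\int_0^{t_0}F\{\beta(t)\}\,dt.$$

This proves (S.4) and the symmetry of $h(\eta)$.

*Step 2: the score given the Gram matrix.* Write the singular value decomposition as $H\Lambda^{1/2}=\Xi\Sigma O^\top$, choosing the signs of the columns of $O$ uniformly at random. By rotation invariance, $\Xi$ is a uniform orthonormal $p$-frame in $\mathbb R^N$, independent of $(\Sigma,O)$.

By the Wishart density, the law of $O$ given $\Sigma$ has Haar density proportional to $e^{-U}$, where

$$U(O)=\tfrac12\operatorname{tr}\{(\Lambda^{-1}-I)O(\Sigma^2-NI)O^\top\}.$$

The first column of $H$ is $\Xi z$, with $z_j=\Lambda_{11}^{-1/2}\Sigma_{jj}O_{1j}$. Let $|z|$ be the vector of absolute values and put $\mathcal G=(\Xi,\Sigma,|z|)$. Then $\mathcal G$ determines $H\Lambda H^\top$. Given $\mathcal G$, the signs of the $z_j$ are independent and uniform.

By (F1), $\|\Sigma^2-NI\|_{\rm op}\lesssim\sqrt{Np}$ with probability at least $1-e^{-p}$. On this event, the second derivative of $U$ along a geodesic $Oe^{tS}$ is at most

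$$2\|\Lambda^{-1}-I\|_{\rm op}\|\Sigma^2-NI\|_{\rm op}\|S\|_F^2\le Cc_0p\|S\|_F^2$$

in absolute value. We may condition on $\det O=1$ without changing the law of $|z|$. For small $c_0$, (F2) then applies with $\varkappa=p/8$.

Each $O_{1j}$ has mean zero, as one sees by changing the signs of two columns. Hence $\mathbb E(O_{1j}^4\mid\Sigma)\lesssim p^{-2}$. Applying (F2) to the $\ell^4$ norm of the first row shows that this norm is at most $Cp^{-1/4}$, except with probability $2e^{-c\sqrt p}$. Also $\|z\|^2\sim\chi^2_N$. Therefore, with probability at least $1-CN^{-2}$,

$$\big|\|z\|^2-N\big|\le6\sqrt{N\log N},\qquad\sum_jz_j^4\le C\|z\|^4/p. \tag{S.5}$$

Fix $(\Sigma,|z|)$ satisfying (S.5). Let $z'$ have the same absolute values as $z$ and independent signs. Put $\rho=z^\top z'/\|z\|^2$. Hoeffding's inequality gives, with an absolute constant $c$,

$$\mathbb P(|\rho|>x)\le2e^{-cpx^2}. \tag{S.6}$$

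*Step 3: the second moment.* Let $\bar\phi$ be the marginal density of $W_1$, and define

$$\mathcal K(x,x')=\int\frac{\phi\{w-\varsigma h(x)\}\,\phi\{w-\varsigma h(x')\}}{\bar\phi(w)}\,dw.$$

The Cauchy–Schwarz inequality and convexity of the $\chi^2$ divergence give $|\mathcal K-1|\le e^{4\varsigma^2}-1$. Thus $1/2\le\mathcal K\le2$ for small $c_0$. Averaging over $\Xi$,

$$1+\mathbb E_\Xi\,\chi^2\big\{\mathrm{Law}(\boldsymbol W\mid\mathcal G)\,\big\|\,\bar\phi^{\otimes n}\big\}=\mathbb E_{z,z'}\,\Upsilon,\qquad\Upsilon=\mathbb E_\Xi\prod_{i\le n}\mathcal K\{(\Xi z)_i,(\Xi z')_i\}. \tag{S.7}$$

The quantity $\Upsilon$ is a continuous function of the $2\times2$ Gram matrix $\Gamma$ of $(z,z')$.

Suppose $|\rho|\le1/2$, and let $\phi_\rho$ be the standard bivariate normal density with correlation $\rho$. The pair $(\Xi z,\Xi z')$ has the law of $N$ independent draws from $\phi_\rho$, conditioned to have Gram matrix $\Gamma$. With $R=\|z\|^2$, the corresponding Wishart density at $\Gamma$ is

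$$\varpi(\Gamma)=\frac{R^{N-3}e^{-R}}{4\pi(N-2)!\,(1-\rho^2)^{3/2}}\ge N^{-C_1},$$

by (S.5) and Stirling's formula. Here $C_1$ is absolute.

Let $\chi$ and $\widetilde\chi$ be the Fourier transforms of the images of $\phi_\rho$ and $\mathcal K\phi_\rho$ under $(x,x')\mapsto(x^2,xx',x'^2)$. As functions of the Gram matrix, $\varpi$ and $\Upsilon\varpi$ have transforms $\chi^N$ and $\widetilde\chi^n\chi^{N-n}$. We record three properties.

First, consider $\widetilde\chi(\xi)-\chi(\xi)$ as a function of $(\rho,\xi)$. Each derivative of order $j$ at the origin is the integral of $(\mathcal K-1)\phi_0$ against a polynomial of degree at most $2j$. For fixed $x'$, $\mathcal K(x,x')$ is a function of $h(x)$ with Gaussian mean 1. By (S.4), these derivatives vanish for $j<m$. Taylor's theorem gives

$$|\widetilde\chi(\xi)-\chi(\xi)|\le C_m(|\rho|+|\xi|)^m,\qquad|\widetilde\chi(0)-1|\le C\varsigma^2\rho^2, \tag{S.8}$$

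where the last constant is absolute.

Second, the characteristic function of a Gaussian quadratic form satisfies $|\chi(\xi)|\le(1+c|\xi|^2)^{-1/4}$. Since $\mathcal K\ge1/2$, we also have $|\widetilde\chi|\le\widetilde\chi(0)-(1-|\chi|)/2$.

Third, the bivariate Wishart density with three degrees of freedom is bounded. Since $\mathcal K\le2$, Plancherel's theorem gives $\int|\chi|^6+\int|\widetilde\chi|^6\le C$. In particular, Fourier inversion applies at $\Gamma$.

If $|\rho|\le p^{-1/4}$, split the inversion integral at $|\xi|=p^{-1/4}$. Inside this ball use (S.8). Outside it, both $|\chi|$ and $|\widetilde\chi|$ are at most $1-cp^{-1/2}$. For $m$ sufficiently large in terms of $\epsilon$,

$$|\Upsilon-1|\lesssim N^{C_1}\big(np^{-m/4}+e^{-cN/\sqrt p}\big)\lesssim N^{-4}.$$

For any $|\rho|\le1/2$, inversion and (S.8) give

$$\Upsilon\le CN^{C_1}\widetilde\chi(0)^{n-6}\le CN^{C_1}e^{Cn\varsigma^2\rho^2}.$$

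The last bound also holds for $|\rho|>1/2$, because $\Upsilon\le e^{4n\varsigma^2}$. For small $c_0$, (S.6) and $n\varsigma^2\le c_0p$ imply

$$\mathbb E(\Upsilon;\,|\rho|>p^{-1/4})\lesssim N^{C_1}e^{-c\sqrt p}\lesssim N^{-4}.$$

Thus the mean divergence in (S.7) is $O(N^{-4})$. Total variation is at most the square root of the $\chi^2$ divergence. Adding the probability that (S.5) fails completes the proof. ∎

## B Theory for PLFAM

The estimator is unchanged when constants are added to $Y$ or $Z$, so we take $f_0=g_0=0$. Write $\boldsymbol Y=\theta\boldsymbol Z+\boldsymbol F+\boldsymbol\varepsilon$ and $\boldsymbol Z=\boldsymbol G+\boldsymbol V$.

For $v\in\mathbb R^n$, let $v^\circ$ be its projection on $\mathcal L^\perp$. Since $\dim\mathcal L\lesssim L\sqrt N/\omega\le Ln/\omega$,

$$\mathbb E\|\boldsymbol\varepsilon-\boldsymbol\varepsilon^\circ\|_n^2+\mathbb E\|\boldsymbol V-\boldsymbol V^\circ\|_n^2\lesssim L/\omega. \tag{S.9}$$

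Put $w_k^2=L^4ky_k=L^6(k^2/N+k/\sqrt N)$. The following lemmas are proved in Section B.4.

**Lemma 1** *There is an event $\mathcal E\subset\mathcal E_0$, determined by the curves, with $\mathbb P(\mathcal E)\to1$. Given any curves in $\mathcal E$, both $\boldsymbol\varepsilon^\circ$ and $\boldsymbol V^\circ$ belong to $\mathcal D/4$ with probability at least $1-n^{-2}$.*

**Lemma 2** *If $W=W_1+W_2+e$ and $e^\circ\in\mathcal D/2$, then*

$$\|P(W)-e^\circ\|_n^2+J\{W-P(W)\}\le3J(W_1)+\|W_2\|_n^2.$$

**Lemma 3** *Let $\nu>1$ and $\|f_k\|\le Bk^{-\beta}$, where $1/2<\beta\le1$. Then $\mathbb E(\|\boldsymbol F^\circ\|_n^2;\mathcal E_0)\lesssim\omega^2N^{1/2-\beta}$. The same statement applies to $(g_k)$ and $\boldsymbol G$.*

**Lemma 4** *If $m$ is nondecreasing and 1-Lipschitz, then for all real $x$,*

$$|\mathbb E\{m(\varepsilon)-m(\varepsilon-x)\}|\lesssim|x|\big[\{\operatorname{var}m(\varepsilon)\}^{1/3}+|x|\big].$$

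### B.1 An expansion for the estimator

**Proposition 3** *Consider laws in either class. Suppose $\boldsymbol F=\boldsymbol F_1+\boldsymbol F_2$, where both terms are functions of the curves, $J(\boldsymbol F_1)\le j_f$ on $\mathcal E$, and $\mathbb E(\|\boldsymbol F_2\|_n^2;\mathcal E)\le e_f^2$. Suppose the same holds for $\boldsymbol G$, with numbers $j_g$ and $e_g$. Put $d_f^2=j_f+e_f^2$ and $d_g^2=j_g+e_g^2$, and assume $d_f+d_g\lesssim n^{-c}$. Then*

$$\widehat\theta-\theta=\sigma_V^{-2}\langle\boldsymbol\varepsilon,\boldsymbol V\rangle_n+\mathcal O_p(r_n)+o_p(n^{-1/2}),\qquad r_n=\min(d_f^2+e_fd_g,\ d_g^2+e_gd_f).$$

*Moreover, $\widehat\sigma_V$ and $\widehat\sigma_\varepsilon$ are consistent.*

**Proof.** Put $Q=I-P$. Both $P$ and $Q$ are monotone and 1-Lipschitz. For $|\delta|\le2L^{-3}$, let

$$\boldsymbol W_\delta=\boldsymbol F+\boldsymbol\varepsilon+\delta\boldsymbol Z,\qquad T(\delta)=\langle P(\boldsymbol W_\delta),\widehat{\boldsymbol V}\rangle_n.$$

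The criterion in (4) is $|T(\theta-\vartheta)|$. Apply Lemmas 1 and 2 to $\boldsymbol Z$ and to $\boldsymbol W_\delta=\boldsymbol F_1+(\boldsymbol F_2+\delta\boldsymbol G)+(\boldsymbol\varepsilon+\delta\boldsymbol V)$. Uniformly in $\delta$,

$$\begin{aligned}\|\widehat{\boldsymbol V}-\boldsymbol V^\circ\|_n^2+J\{Q(\boldsymbol Z)\}&=\mathcal O_p(d_g^2),\\ \|P(\boldsymbol W_\delta)-\boldsymbol\varepsilon^\circ\|_n^2+J\{Q(\boldsymbol W_\delta)\}&=\mathcal O_p(d_f^2+\delta^2).\end{aligned} \tag{S.10}$$

By (S.9), $\|\widehat{\boldsymbol V}-\boldsymbol V\|_n=o_p(1)$. Hence $\langle\boldsymbol Z,\widehat{\boldsymbol V}\rangle_n=\sigma_V^2+o_p(1)$. Conditional variance calculations give

$$\langle\boldsymbol\varepsilon,\widehat{\boldsymbol V}-\boldsymbol V\rangle_n,\quad\langle\boldsymbol F_2,\boldsymbol V^\circ\rangle_n,\quad\langle\boldsymbol G_2,\boldsymbol\varepsilon^\circ\rangle_n\ =\ o_p(n^{-1/2}). \tag{S.11}$$

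We show that, uniformly in $\delta$,

$$T(\delta)=\langle\boldsymbol\varepsilon,\boldsymbol V\rangle_n+\delta\sigma_V^2+\mathcal O_p(r_n)+o_p(n^{-1/2}+|\delta|). \tag{S.12}$$

*First remainder bound.* Write

$$T(\delta)=\langle\boldsymbol\varepsilon+\delta\boldsymbol Z,\widehat{\boldsymbol V}\rangle_n+\langle\boldsymbol F_1-Q(\boldsymbol W_\delta),\widehat{\boldsymbol V}\rangle_n+\langle\boldsymbol F_2,\widehat{\boldsymbol V}\rangle_n.$$

The middle term is $\mathcal O_p(d_f^2+\delta^2)$, since $\widehat{\boldsymbol V}\in\mathcal D$. By (S.10) and (S.11), the last term is $\mathcal O_p(e_fd_g)+o_p(n^{-1/2})$. This gives (S.12) with $d_f^2+e_fd_g$ in place of $r_n$.

*Second remainder bound.* Put $\boldsymbol U_\delta=\boldsymbol\varepsilon+\delta\boldsymbol V-P(\boldsymbol W_\delta)$ and write

$$T(\delta)=\langle\boldsymbol\varepsilon+\delta\boldsymbol V-\boldsymbol U_\delta,\boldsymbol V\rangle_n+\langle P(\boldsymbol W_\delta),\boldsymbol G_1-Q(\boldsymbol Z)\rangle_n+\langle P(\boldsymbol W_\delta),\boldsymbol G_2\rangle_n.$$

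The last two terms are $\mathcal O_p\{d_g^2+e_g(d_f+|\delta|)\}+o_p(n^{-1/2})$. It remains to prove that

$$\langle\boldsymbol U_\delta,\boldsymbol V\rangle_n=o_p(n^{-1/2}+|\delta|)\quad\text{uniformly in }\delta. \tag{S.13}$$

This term is analogous to the degrees-of-freedom term of Bellec and Zhang (2022).

Let $\boldsymbol U_\delta^0=\boldsymbol\varepsilon-P(\boldsymbol F+\delta\boldsymbol G+\boldsymbol\varepsilon)$, which does not involve $\boldsymbol V$. We have

$$\mathbb E(\|\boldsymbol U_\delta\|_n^2+\|\boldsymbol U_\delta^0\|_n^2;\mathcal E)\lesssim L/\omega+\delta^2. \tag{S.14}$$

On the noise event of Lemma 1, this follows from Lemma 2 and (S.9). Off that event, both norms are at most $2\|\boldsymbol\varepsilon\|_n+2\|\boldsymbol V\|_n+\|P(\boldsymbol F+\delta\boldsymbol G)\|_n$. The Cauchy–Schwarz inequality handles the first two terms, and Lemma 2 with $e=0$ handles the third.

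Given the curves and $\boldsymbol\varepsilon$, the variable $\langle\boldsymbol U_\delta^0,\boldsymbol V\rangle_n$ is centered with variance at most $B\|\boldsymbol U_\delta^0\|_n^2/n$. For $\delta\ne0$, monotonicity of $Q$ gives

$$D_\delta:=\delta^{-1}\langle\boldsymbol U_\delta-\boldsymbol U_\delta^0,\boldsymbol V\rangle_n=\delta^{-1}\langle Q(\boldsymbol W_\delta)-Q(\boldsymbol W_\delta-\delta\boldsymbol V),\boldsymbol V\rangle_n\ge0.$$

Regard the $i$th coordinate of $Q(\boldsymbol W_\delta)=\boldsymbol F+\delta\boldsymbol G+\boldsymbol U_\delta$ as a function $m(\varepsilon_i)$, with all other variables fixed. This function is nondecreasing and 1-Lipschitz, and $m(\varepsilon_i-\delta V_i)$ does not depend on $V_i$. Lemma 4 and Hölder's inequality therefore give

$$|\mathbb E(V_iU_{\delta,i};\mathcal E)|=\big|\mathbb E[V_i\{m(\varepsilon_i)-m(\varepsilon_i-\delta V_i)\};\mathcal E]\big|\lesssim|\delta|\{\mathbb E(U_{\delta,i}^2;\mathcal E)\}^{1/3}+\delta^2.$$

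Averaging over $i$ and using (S.14), we obtain $\mathbb E(D_\delta;\mathcal E)\lesssim(L/\omega)^{1/3}+|\delta|^{2/3}$.

Consider the grid consisting of 0 and the points $\pm2L^{-3}(1+1/L)^{-j}$, $j\ge0$, of absolute value at least $1/n$. It has $O(L^2)$ points, and $\sum|\delta|^{2/3}\lesssim1/L$ over the grid. The Markov and Chebyshev inequalities give

$$\max_{\delta\ne0}D_\delta=o_p(1),\qquad\max_\delta|\langle\boldsymbol U_\delta^0,\boldsymbol V\rangle_n|=o_p(n^{-1/2})$$

on the grid. The map $\delta\mapsto\langle\boldsymbol U_\delta,\boldsymbol V\rangle_n$ has Lipschitz constant $\mathcal O_p(1)$, and every $\delta$ is within $C(|\delta|/L+1/n)$ of the grid. This proves (S.13), and hence (S.12).

*Conclusion.* We have

$$\widetilde\theta-\theta=\frac{\langle\boldsymbol F+\boldsymbol\varepsilon,\widehat{\boldsymbol V}\rangle_n}{\langle\boldsymbol Z,\widehat{\boldsymbol V}\rangle_n}=\mathcal O_p(n^{-1/2}+j_f+e_f)=o_p(L^{-3}).$$

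By (S.12), the continuous function $\vartheta\mapsto T(\theta-\vartheta)$ changes sign on the interval in (4), with probability tending to one. On that event $T(\theta-\widehat\theta)=0$, and (S.12) gives the expansion. Consistency of the variance estimators follows from (S.9) and (S.10). ∎

### B.2 Two indistinguishable mixtures

**Proposition 4** *Fix $\epsilon\in(0,1/6)$. Take $h$ from Proposition 2 and put $v=\mathbb Eh(\eta_1)^2$. Let $K$ and $q$ be integers with $N^{1/2+\epsilon}\le K\le N^{2/3}$ and $1\le q\le K/4$. Let $\varsigma_f,\varsigma_g>0$ and $\varsigma^2=\varsigma_f^2+\varsigma_g^2$. For a sufficiently small $c_1>0$, suppose that*

$$\varsigma\le c_1K/\sqrt{nN},\qquad q\varsigma^2\le1,\qquad\sqrt n\,q\varsigma^4\to0. \tag{S.15}$$

*Then there are two priors on laws satisfying (3) and Assumptions 1 and 2 whose sampling mixtures have total variation distance $o(1)$, with the following properties.*

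*(i) Under the first, $\theta=0$. For $q$ indices in $(K,2K]$, $f_k=\varsigma_fh\circ\Phi^{-1}$ and $g_k=\varsigma_gh\circ\Phi^{-1}$. All other components vanish.*

*(ii) Under the second, all components vanish and $\theta$ equals a fixed number $\theta_1\ge qv\varsigma_f\varsigma_g/2$.*

**Proof.** Take $\lambda_k=k^{-\alpha}$, which satisfies Assumption 1. Let $p=\lfloor c_2K^2/N\rfloor$. Form $\lfloor K/(2p)\rfloor$ disjoint blocks of $2p$ consecutive indices in $(K,2K]$. Under both priors, obtain the eigenfunctions from a fixed basis by applying independent Haar orthogonal matrices within the blocks.

Choose $q$ active indices from the first halves of the blocks. Under the first prior, set

$$(Z_i,Y_i)=(\varsigma_g,\varsigma_f)S_i+(V_i,\varepsilon_i),\qquad S_i=\sum_{k\text{ active}}h(\eta_{ik}),$$

with independent standard normal errors. A fixed rotation turns $(Z_i,Y_i)$ into $(\varsigma S_i+e_i,e_i')$, again with independent standard normal errors.

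*Step 1: removing the dependence on the curves.* For one active $k$ at a time, replace the scores $\eta_{ik}$ in $S_i$ by independent copies, leaving the curves unchanged. We bound the effect of one replacement.

Let $H$ be the $N\times(p+1)$ matrix of scores for index $k$ and for the second half of its block. Let $\Lambda$ contain the corresponding ratios $\lambda_j/\lambda_k$. For small $c_2$,

$$\|\Lambda-I\|_{\rm op}\le Cp/K\le c_0\sqrt{p/N}.$$

For small $c_1$ we also have $n\varsigma^2\le c_0p$. Moreover, $\varsigma\to0$ and $N^\epsilon\le p+1\le\sqrt N$, so Proposition 2 applies.

Because of the Haar rotation, the conditional law of the observed coordinates in this block, given all scores, depends only on their $N\times N$ Gram matrix. That matrix is $\lambda_kH\Lambda H^\top$ plus a term formed from the other scores. The pairs $(Z_i,Y_i)$ depend on $(H,\boldsymbol e)$ only through $W_i=\varsigma h(\eta_{ik})+e_i$.

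The data before and after the replacement are therefore obtained by the same Markov kernel from two laws: the joint law of $(H\Lambda H^\top,\boldsymbol W)$ and the product of its marginals. Each replacement costs at most $CN^{-2}$ in total variation, so all $q$ replacements cost $o(1)$. Afterwards, the pairs $(Z_i,Y_i)$ are independent of each other and of the curves.

*Step 2: Gaussian replacement.* Let $\phi_1$ be the density of $\varsigma h(\eta)+e$ and $\phi_2$ that of $N(0,1+v\varsigma^2)$. Let $\Delta_j$ be the difference between the $j$th moments of $\varsigma h(\eta)$ and $N(0,v\varsigma^2)$. Then $\Delta_j=0$ for $j\le3$ and $\Delta_j^2\le4\varsigma^{2j}j!$. The Hermite expansion gives

$$\int\frac{(\phi_1-\phi_2)^2}{\phi}=\sum_{j\ge4}\frac{\Delta_j^2}{j!}\lesssim\varsigma^8.$$

Since $\phi_2\ge\phi/\sqrt2$, the Hellinger distance between $\phi_1$ and $\phi_2$ is $O(\varsigma^4)$. Replacing the $q$ summands of $S_i$ by Gaussian variables thus costs $O(q\varsigma^4)$ in Hellinger distance for one observation. For the whole sample it costs $O(\sqrt n\,q\varsigma^4)=o(1)$.

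The resulting $(Z,Y)$ is independent of $X$ and Gaussian, with covariance $I+qv(\varsigma_g,\varsigma_f)^\top(\varsigma_g,\varsigma_f)$. It satisfies (3) with no additive components, with error variances in $[1,2]$, and with

$$\theta_1=\frac{qv\varsigma_f\varsigma_g}{1+qv\varsigma_g^2}\ge\frac{qv\varsigma_f\varsigma_g}2.$$

This defines the second prior. ∎

If both priors lie in a given class, the usual testing argument shows that every estimator satisfies

$$\sup\mathbb P\big(|\check\theta-\theta|\ge qv\varsigma_f\varsigma_g/4\big)\ge1/2-o(1), \tag{S.16}$$

where the supremum is over that class.

### B.3 Proofs of the theorems

**Proof of Theorems 1 and 2.** Put $r=\min(a,b)$ and $t=\max(a,b)$. Direct calculation shows that $\kappa-1/2$ and $\nu-\nu^*$ have the same sign.

*Upper bounds.* We may assume $r\le1$ and $t\le3/2$. Indeed, replacing $r$ and $t$ by $\min(r,1)$ and $\min(t,3/2)$ enlarges the class. If this changes either exponent, then $\kappa>1/2$ both before and after the change.

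Let $K=\max\{\sqrt N,(nN)^{1/(2+2r)}\}$. Then $K\le N^{2/3}$ and $K^{1-a-b}\asymp n^{-\kappa}$. We claim that an additive part with decay exponent $\beta\in\{a,b\}$ has a decomposition as in Proposition 3, with

$$j_\beta\lesssim\frac{1\{\beta>1\}}{L\sqrt n}+L^6K^{1-r-\beta},\qquad e_\beta\lesssim\omega K^{1/2-\beta}. \tag{S.17}$$

First split the sum at index $K$. By independence of the scores, the tail has mean square $O(K^{1-2\beta})$. A component and its derivative are bounded by twice its Sobolev norm. By Proposition 1(i), the penalty of the first part is therefore at most

$$2B\sum_{k\le K}k^{-\beta}\tau_k\lesssim\frac{1\{\beta>1\}}{L\sqrt n}+\frac{L^6K^{2-\beta}}{\sqrt{nN}}, \tag{S.18}$$

where we used $K\ge\sqrt N$. There are three cases.

- If $\nu r\le1$, then $\sqrt{nN}=K^{1+r}$, and (S.18) gives (S.17).
- If $\nu r>1$ and $\beta>1$, then $K=\sqrt N$ and the last term of (S.18) is $o\{1/(L\sqrt n)\}$.
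- If $\nu r>1$ and $\beta\le1$, then $\nu>1$ and $K=\sqrt N$. Use instead the projections on $\mathcal L$ and $\mathcal L^\perp$. The first has zero penalty, and Lemma 3 bounds the second.

This proves (S.17). It follows that $d_r\lesssim\omega K^{1/2-r}$ and

$$r_n\le d_t^2+e_td_r\lesssim\frac1{L\sqrt n}+\omega^2K^{1-a-b}.$$

Proposition 3 gives the upper bound in Theorem 1. If $\kappa>1/2$, then $r_n=o(n^{-1/2})$, and (5) follows from Lyapunov's theorem. The convergence is uniform because the third moments are bounded and the variances are bounded away from zero.

*Lower bounds.* For a small $\epsilon'>0$, apply Proposition 4 with

$$K=\big\lceil\max\{N^{1/2+\epsilon'},(nN)^{1/(2+2r)}\}\big\rceil,\quad q=\lfloor K/4\rfloor,\quad\varsigma_g=cK^{-a},\quad\varsigma_f=cK^{-b}.$$

Here $a,b>1/2$ are unrestricted. The function $h\circ\Phi^{-1}$ is smooth, compactly supported in $(0,1)$, and has integral zero. For small $c$, both priors lie in $\mathbb M(a,b)$ and the first two conditions of (S.15) hold. Since $n\le K^{1+r}$,

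$$\sqrt n\,q\varsigma^4\lesssim K^{(3-7r)/2}\to0.$$

Thus (S.16) gives a lower bound of order $K^{1-a-b}$. For small $\epsilon'$ this exceeds $n^{-\kappa-\epsilon}$. If $\nu r<1$, we can choose $\epsilon'$ so that it is of order $n^{-\kappa}$.

Finally, take standard normal errors and no additive components. The values $\theta=0$ and $\theta=2n^{-1/2-\epsilon}$ give sampling laws whose Kullback–Leibler divergence tends to zero. This completes Theorem 1. The negative part of Theorem 2 follows, because $\nu<\nu^*$ means $\kappa<1/2$. ∎

**Proof of Theorem 3.** For $\gamma<2/3$, apply Proposition 3 with $\boldsymbol F_2=\boldsymbol G_2=0$ and $j_f=j_g=2B\max_{k\le s}\tau_k$. These numbers are $O(n^{-c})$, since $\sqrt{nN}\ge N^{3/4}$. If $\gamma<1/2$, then $s\le k_0$ and $r_n\lesssim1/(L\sqrt n)$, which gives (5). If $1/2<\gamma<2/3$, then $r_n\lesssim L^5s/\sqrt{nN}$.

In the latter range, apply Proposition 4 with $\epsilon<\gamma-1/2$ and

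$$K=\lfloor s/2\rfloor,\qquad q=\lfloor\sqrt{nN}/K\rfloor,\qquad\varsigma_f=\varsigma_g=cK/\sqrt{nN}.$$

Then $1\le q\le K/4$, and both priors lie in $\mathbb M_s$ for small $c$. Also $q\varsigma^2\to0$ and $\sqrt n\,q\varsigma^4\lesssim s^3/(nN^{3/2})\le s^3/N^2\to0$. The separation in (S.16) is of order $s/\sqrt{nN}$, which is of larger order than $n^{-1/2}$. The classes increase with $s$, so uniform root-$n$ consistency is impossible for every $\gamma>1/2$. ∎

### B.4 Proofs of Lemmas

**Proof of Lemma 1.** Let $\mathcal E$ be the part of $\mathcal E_0$ on which

$$\sum_j\mu_{kj}\|\boldsymbol\eta_j\|_n^2\le2\sum_j\mu_{kj}\qquad\text{for all }k\le N^{2/3}.$$

By Jensen's inequality and the $\chi^2$ Chernoff bound, each of these inequalities fails with probability at most $e^{-cn}$. Fix curves in $\mathcal E$.

Let $T_k$ be the set of vectors $\sum_ju_j\boldsymbol\eta_j$ whose coefficients satisfy the bound in Proposition 1(ii). For a standard Gaussian vector $\boldsymbol e$, the Cauchy–Schwarz inequality gives

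$$\sup_{x\in T_k}\|x\|_n\lesssim w_k,\qquad\mathbb E\sup_{x\in T_k}\langle\boldsymbol e,x\rangle_n\lesssim w_k/\sqrt n.$$

By Sudakov's inequality, the metric entropy of $T_k$ in $\|\cdot\|_n$ at scale $u$ is $O(w_k^2/u^2)$.

Every element of $\mathcal A_k$ has the form $\varphi\{\Phi(\boldsymbol\eta_k+x)\}$ with $x\in T_k$, because a change of sign of $\psi$ can be absorbed into $\varphi$. The Lipschitz links have uniform entropy $O(1/u)$. Hence $\mathcal A_k$ has entropy $O(1/u+w_k^2/u^2)$.

Let $\varrho_k=\sup_{A\in\mathcal A_k}\|A^\circ\|_n\le1$. Since $(\widehat\psi_k,\widehat\lambda_k)\in\Psi_k$, every candidate score is within $Cw_k$ of the sample score in $\|\cdot\|_n$, up to sign. Interpolating $\varphi$ therefore gives

$$\varrho_k\lesssim w_k+1/m_k\lesssim L^3/\omega\qquad(k\le k_0).$$

Apply Dudley's tail inequality to a $1/n$-net of $\{A^\circ:A\in\mathcal A_k\}$. With conditional probability at least $1-Ce^{-L^2}$,

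$$\sup_{A\in\mathcal A_k}|\langle\boldsymbol\varepsilon^\circ,A\rangle_n|\lesssim n^{-1}+n^{-1/2}\big(\varrho_k^{1/2}+Lw_k+L\varrho_k\big).$$

The right side is $o(\tau_k)$, uniformly in $k$. The same argument applies to $\boldsymbol V$, and a union bound over $k$ completes the proof. ∎

**Proof of Lemma 2.** Put $\widehat W=W-P(W)$ and $x=P(W)-e^\circ$. The projection property gives $\langle\widehat W,P(W)\rangle_n=J(\widehat W)$. Also $x\in\frac32\mathcal D$, so $x\perp\mathcal L$. Therefore

$$\|x\|_n^2=\langle W_1+W_2-\widehat W,x\rangle_n\le\tfrac32J(W_1)+\|W_2\|_n\|x\|_n-\tfrac12J(\widehat W).$$

Now use $2\|W_2\|_n\|x\|_n\le\|W_2\|_n^2+\|x\|_n^2$. ∎

**Proof of Lemma 3.** Since $\nu>1$, the operator $\widehat{\mathcal C}$ is independent of the first $n$ curves. Condition on it, within $\mathcal E_0$.

For $k\le k_0$, choose the sign of $\widehat\psi_k$ so that $\langle\widehat\psi_k,\psi_k\rangle>0$. This is possible by Proposition 1(ii), and it does not change $\mathcal L$. For a new curve with score sequence $\eta$, write its standardized sample score as $\widehat\eta_k=\eta_k+u^{(k)}\cdot\eta$. Then $\|u^{(k)}\|_{\ell^2}\lesssim w_k$.

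Let $\bar f_k$ be the linear interpolant of $f_k$ on $m_k$ equal subintervals, and put

$$R(\eta)=\sum_{k\le k_0}\big[\bar f_k\{\Phi(\widehat\eta_k)\}-f_k\{\Phi(\eta_k)\}\big].$$

Its gradient is $\sum_kA_k\nabla\widehat\eta_k+\sum_kB_ku^{(k)}$, where

$$B_k=(f_k\circ\Phi)'(\eta_k),\qquad A_k=(\bar f_k\circ\Phi)'(\widehat\eta_k)-B_k.$$

Apply Proposition 1(iii) at index $k_0$ to the element $\sum_kA_k\widehat\lambda_k^{-1/2}\widehat\psi_k$. This gives $\|\sum_kA_k\nabla\widehat\eta_k\|^2\lesssim\sum_kA_k^2$.

To bound $A_k$, note that $\|\bar f_k'-f_k'\|_\infty^2\le\|f_k\|^2/m_k$. With $x=Lw_k$, we have $|\widehat\eta_k-\eta_k|\le x$ except with probability $2e^{-cL^2}$. When this inequality holds,

$$\big[f_k'\{\Phi(\widehat\eta_k)\}-f_k'(\zeta_k)\big]^2\le x\int_{|u-\zeta_k|\le x}f_k''(u)^2\,du.$$

Since $\zeta_k$ is uniform, the right side has mean at most $2x^2\|f_k\|^2$. The function $\Phi'$ is bounded and Lipschitz, so

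$$\mathbb E(A_k^2\mid\widehat{\mathcal C})\lesssim\|f_k\|^2(1/m_k+L^2w_k^2).$$

For $l\ne k$, changing the sign of the $k$th score in all the curves used for $\widehat{\mathcal C}$ reverses the sign of $u^{(k)}\cdot u^{(l)}$. It preserves the law of those curves and the event $\mathcal E_0$. The $B_k$ are independent of those curves, so the cross terms vanish and

$$\mathbb E\Big(\Big\|\sum_kB_ku^{(k)}\Big\|^2;\mathcal E_0\Big)\lesssim\sum_k\|f_k\|^2w_k^2.$$

The Gaussian Poincaré inequality now gives

$$\mathbb E\{\operatorname{var}(R\mid\widehat{\mathcal C});\mathcal E_0\}\lesssim\sum_{k\le k_0}k^{-2\beta}\,\frac{\omega k}{\sqrt N}\lesssim\omega L\,N^{1/2-\beta},$$

where we used $\beta\le1$. The components beyond $k_0$ have mean square $O(k_0^{1-2\beta})=O(\omega^2N^{1/2-\beta})$. The space $\mathcal L$ contains the constants and the interpolated components, and the lemma follows. ∎

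**Proof of Lemma 4.** By reflection we may take $x>0$. The expectation equals $\int m'(z)\,\mathbb P(z<\varepsilon\le z+x)\,dz$.

For $0<u\le1/2$, let $q_-$ and $q_+$ be the $u$ and $1-u$ quantiles of $\varepsilon$. Put $v=\operatorname{var}m(\varepsilon)$. Monotonicity gives $v\ge u\{m(q_+)-m(q_-)\}^2/2$. The integral over $[q_-,q_+]$ is therefore at most $Bx(2v/u)^{1/2}$.

Since $m'\le1$, the rest of the integral is at most

$$x\,\mathbb P(\varepsilon\notin[q_-+x,q_+])\le x(2u+Bx).$$

If $0<v\le1/8$, take $u=v^{1/3}$. If $v=0$, let $u\to0$. If $v>1/8$, the Lipschitz bound $x$ suffices. ∎
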